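# The order of sparsity determines which nonlinear taxa dependencies are identifiable within and between ecosystems

Claude

*Autonomous unpublished manuscript*

Sequencing reveals microbial abundances only up to an unknown factor in each specimen. Nonlinear correlations are nevertheless estimated from such data, on the premise that most pairs of taxa are independent. Here we ask what this premise identifies. Call a community sparse of order $r$ if a graph of degree at most $k$ accounts for the dependence within every set of $r$ taxa. A sparse distance correlation matrix is the case $r=2$. Suppose that log abundances have an exponential moment and every ecosystem has at least $6k+2$ taxa. For two taxa in different ecosystems, order 2 identifies their covariance, order 3 their regression curves, and order 4 their joint distribution. Within an ecosystem, order 2 gives the distribution of their log ratio and order 3 their joint distribution. We prove that this list is complete: every identified parameter that is continuous under mixing is a function of these features and the marginal distributions. In particular, sparsity of the distance correlation matrix does not identify that matrix. With variances bounded above and distance variances bounded below, the minimax error for one entry is of order $n^{-1/2}+(k/d_0)^{1/4}$, for $n$ subjects and $d_0$ taxa in the smaller ecosystem of the pair.

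---

Microbiome data are compositional: they carry information about ratios of abundances within a specimen, but not about its total load [1]. Methods for recovering correlations among absolute abundances therefore add an assumption, usually sparsity. For covariance and precision matrices, the consequences of this assumption have been studied in detail [2–5].

Lin, Eggesbø and Peddada [6] went further in two directions. Their method, SECOM, estimates a sparse matrix of distance correlations [7], which detect any form of dependence. It also compares taxa in different ecosystems, such as two body sites or two time points, each with its own unknown sampling fraction. This raises a question. If the distance correlation matrix is sparse, which nonlinear relationships do the data determine?

A toy example, built from Bernstein's pairwise independent coins, shows the difficulty. Let $\xi_1,\dots,\xi_4$ be independent fair signs, and consider the following log abundances.

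| | Site 1: $X_1$ | Site 1: $X_2$ | Site 2: $X_3$ | Site 2: $X_4$ |
|---|---|---|---|---|
| Community A | $\xi_1+\xi_2$ | $-\xi_3$ | $\xi_1\xi_2$ | $\xi_4$ |
| Community B | $\xi_1+\xi_2$ | $-\xi_3$ | $\xi_1\xi_3$ | $\xi_4$ |

In A, the only dependent pair lies on the parabola $X_3=X_1^2/2-1$ and has distance correlation $5^{-1/4}\approx0.67$. In B, all six pairs are independent. Sequencing reveals only $X_1-X_2=\xi_1+\xi_2+\xi_3$ and $X_3-X_4$. Exchanging $\xi_2$ and $\xi_3$ shows that these have the same joint distribution in A and B.

One might expect the ambiguity to disappear once there are enough unrelated taxa, as it does for the covariance. In this work we show that it persists for every number of taxa, characterize the parameters that escape it, and find its size for the distance correlation. Formal statements are in the Methods section and complete proofs are in the Supplementary Methods.

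## Results

### Two taxa

A zero distance correlation says that two taxa are independent. It does not exclude an interaction among three, such as that among $X_1,X_2,X_3$ in community B. We therefore grade sparsity by an order $r$. A community is $(k,r)$-sparse if, for some unknown graph of degree at most $k$, two groups of taxa with no edge between them are independent whenever they have at most $r$ members in total.

**Table 1 | What compositions identify about a pair of log abundances, apart from their marginal distributions**

| Order | Same ecosystem | Different ecosystems |
|---|---|---|
| $r=2$ | Distribution of $X_l-X_m$ | $\mathrm{Cov}(X_l,X_m)$ |
| $r=3$ | Joint distribution | $E(X_l\mid X_m)$ and $E(X_m\mid X_l)$ |
| $r\ge4$ | Joint distribution | Joint distribution |

Table 1 holds when log abundances have an exponential moment and every ecosystem has at least $6k+2$ taxa. Each entry is identified. Conversely, any identified parameter that is continuous under mixing is a function of that entry and the two marginals (Corollary 1).

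The upper right entry covers the cross-site analyses of ref. [6] when only pairwise sparsity is assumed. There, any such parameter that vanishes for independent taxa must vanish for all uncorrelated taxa. Distance correlation and Spearman correlation become identified exactly at order 3 within an ecosystem and at order 4 between ecosystems (Corollary 2).

### Multiple taxa and ecosystems

Table 1 follows from one counting rule. Let $K(t)$ be the cumulant generating function of $q$ taxa, where $2\le q\le\min(r,k+1)$. Assign a cost to each derivative $\partial^\alpha K(t)$:

- one unit for each differentiation;
- one unit for each nonzero coordinate of $t$;
- one unit for each ecosystem in which the coordinates of $t$ do not sum to zero.

Suppose that every ecosystem has at least $(4q-2)k+2$ taxa. A parameter that is continuous under mixing is then identified if and only if it is determined by the derivatives of cost at most $r$ (Theorem 1). For $r=2$, this statement takes the marginals as known.

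Consequently, the joint distribution of $q$ taxa from $M$ ecosystems is identified exactly when $r\ge q+M$. The trajectory of one bacterial family over three time points, for example, needs order 6.

### Accuracy under pairwise sparsity

A parameter that is not identified may still be approximated. With variances bounded above and distance variances bounded below, the best worst-case error for a distance correlation is of order

$$n^{-1/2}+(k/d_0)^{1/4}$$

(Theorem 2). The unweighted form of the SECOM correction attains this rate, so the slow second term is a limit of the data. Even when every log abundance is standard normal, an ambiguity of order at least $(k/d_0)^{1/2}$ remains for both distance and Spearman correlation.

Within an ecosystem, Table 1 suggests a nonlinear measure with no such floor. It compares the distribution of the log ratio with the one it would have under independence. Under a moment bound and with at least $12k+3$ taxa, it can be estimated at rate $n^{-1/2}$ without knowing the graph (Proposition 1).

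## Discussion

Sparsity of pairwise correlations suffices to identify linear correlations. Exact recovery of nonlinear dependence requires assumptions on larger groups of taxa, and Table 1 says how large. For cross-site studies, regression curves need a strictly weaker assumption than distance correlation, and they already capture parabolic relationships.

These are worst-case results. They do not show that any reported association is false, and Theorem 2 guarantees that sufficiently strong dependence is detectable in sufficiently rich communities. The impossibility results also apply to read counts generated from compositions. The positive results assume that log ratios are observed, so they do not address zeros. We do not treat $q>r$, optimize the required number of taxa, or determine which features of a single marginal are identified at order 2.

## Methods

### Description of some existing results

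**Second moments.** SparCC [2] and its cross-ecosystem extension [3] use sparsity to estimate linear correlations. Cao, Lin and Li [4] gave an exact identifiability condition for the covariance matrix in terms of its number of edges. For bounded variances and degree $k$, they also bounded the entrywise bias of centering by $O(k/d)$. Zhang, Wang and Lin [5] treated precision matrices.

**Distributions.** Kotlarski [8] recovered three jointly independent variables from two linear combinations. Later work covers other linear systems [9,10], some dependent factors [11], and the weaker assumption of subindependence [12]. The entries "joint distribution" in Table 1 are applications of Kotlarski's argument. Our contribution is the full hierarchy below those entries, above all the proof that nothing further is identified, together with the rate in Theorem 2. We know of no earlier version of either.

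**Products of linear forms.** Burity, Tohăneanu and Xie [13, Theorem 2.2] described the polynomial ideal generated by all products of a fixed number of given linear forms through orders of vanishing. Lemma 2 is an analogue for Laplace transforms of measures, which we prove directly.

### Model set-up

Taxa $1,\dots,d$ are partitioned into ecosystems, and $e(j)$ is the ecosystem of taxon $j$. Following ref. [6], the log observations on subject $i=1,\dots,n$ are

$$o_{ij}=s_{i,e(j)}+c_j+X_{ij}.\tag{1}$$

The vectors $(X_{i1},\dots,X_{id})$ are independent copies of a vector $X$ of centered log abundances, which includes any measurement error. The constants $c_j$ are unknown. The log sampling fractions $s_{ie}$ are arbitrary and may depend on the abundances, as they do when library sizes are fixed.

Let $\mathcal P_q$ be the set of distributions on $\mathbb R^q$ with mean zero, no constant coordinate, and a finite moment generating function near the origin. A *community* is an element of $\mathcal P_d$. Its *composition* is the vector of differences $X_j-X_{j'}$ with $e(j)=e(j')$.

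Two communities are *indistinguishable* if their compositions have the same distribution. Equivalently, their moment generating functions agree near the origin on

$$V=\Big\{z\in\mathbb R^d:\ \sum_{j\in e}z_j=0\text{ for every ecosystem }e\Big\}.$$

The distribution of the data always determines that of the composition. It determines nothing more about $X$ when $s_{ie}$ is minus the mean of $X_{ij}$ over $j\in e$.

**Definition 1.** Let $k\ge1$ and $r\ge2$. A community is *$(k,r)$-sparse* if there is a graph on the taxa, of maximum degree at most $k$, such that $X_I$ and $X_J$ are independent whenever $I$ and $J$ are disjoint, no edge joins them, and $|I|+|J|\le r$.

For $r=2$, this says exactly that each row of the distance correlation matrix has at most $k$ nonzero off-diagonal entries.

Fix a set $F$ of $q$ focal taxa, meeting $M$ ecosystems. A *parameter* is a map $T:\mathcal P_q\to\mathbb R$, evaluated at the distribution of $X_F$.

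**Definition 2.** A parameter is *identified* if it agrees on any two indistinguishable $(k,r)$-sparse communities. It is *identified given the marginals* if this holds whenever each single taxon also has the same distribution in both. It is *continuous under mixing* if

$$T((1-\eta)P+\eta W)\to T(P)\quad\text{as }\eta\downarrow0,\qquad\text{for all }P,W\in\mathcal P_q.$$

**Remark 1.** By Plancherel's identity, the distance covariance [7] of real variables satisfies

$$\mathrm{dCov}^2(Y,Z)=4\iint\{\Pr(Y\le y,Z\le z)-\Pr(Y\le y)\Pr(Z\le z)\}^2\,dy\,dz.\tag{2}$$

We write $\mathrm{dVar}(Y)=\mathrm{dCov}(Y,Y)$ and $\mathrm{dCor}(Y,Z)=\mathrm{dCov}(Y,Z)/\{\mathrm{dVar}(Y)\mathrm{dVar}(Z)\}^{1/2}$. Spearman correlation is $3E\,\mathrm{sign}\{(Y-Y')(Z-Z'')\}$, where primes mark independent copies of the pair. Both this expression and (2) are polynomials in the mixing weight. Hence both correlations are continuous under mixing.

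### Identification of dependence

For $t\in\mathbb R^F$, define

$$\tau_e(t)=\sum_{j\in F\cap e}t_j,\qquad w(t)=\#\{j:t_j\ne0\}+\#\{e:\tau_e(t)\ne0\}.$$

Let $K_P$ be the cumulant generating function of $P$. Write $P\sim_rP'$ if, for all $t$ near the origin and all multi-indices $\alpha$,

$$\partial^\alpha K_P(t)=\partial^\alpha K_{P'}(t)\qquad\text{whenever }|\alpha|+w(t)\le r.\tag{3}$$

**Assumption 1.** We have $2\le q\le\min(r,k+1)$, and every ecosystem contains at least $(4q-2)k+2$ taxa.

**Theorem 1.** Suppose that Assumption 1 holds and $T$ is continuous under mixing. The following are equivalent:

(i) $T(P)=T(P')$ whenever $P\sim_rP'$;

(ii) $T$ is identified given the marginals.

If $r\ge3$, they are also equivalent to:

(iii) $T$ is identified.

The implications starting from (i) do not require continuity.

**Corollary 1.** For $q=2$, we have $P\sim_rP'$ if and only if $P$ and $P'$ share their marginals and the feature listed in Table 1.

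**Corollary 2.** Under Assumption 1, the distribution of $X_F$ is identified if and only if $r\ge q+M$. For $q=2$, the same condition is necessary and sufficient for identification of the distance correlation, and of the Spearman correlation. It remains necessary when the marginals are given.

### Estimation of a distance correlation coefficient

Fix taxa $l\ne m$, and let $d_0$ be the smaller of the sizes of $e(l)$ and $e(m)$. These two ecosystems may coincide. Fix $\sigma^2\ge2$ and $0<v\le1/2$. Let $\mathcal C$ consist of the $(k,2)$-sparse communities with all variances at most $\sigma^2$ and with $\mathrm{dVar}(X_l),\mathrm{dVar}(X_m)\ge v$.

**Theorem 2.** Let $d_0\ge3$ and $1\le k\le d_0$.

(a) With constants depending only on $\sigma$ and $v$,

$$\inf_{\hat D}\ \sup_{\mathcal C,\,s,\,c}\ E\big|\hat D-\mathrm{dCor}(X_l,X_m)\big|\ \asymp\ n^{-1/2}+(k/d_0)^{1/4}.$$

The rate is attained by subtracting from each $o_{ij}$ the mean for its subject and ecosystem, and taking the empirical distance correlation (with $0/0=0$).

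(b) There are two indistinguishable $(k,2)$-sparse communities with all marginals standard normal, with the following property. In one, $X_l$ and $X_m$ are independent. In the other, their distance and Spearman correlations are both at least a universal positive constant times $(k/d_0)^{1/2}$.

### Estimation of an identified nonlinear measure

For $l\ne m$ in one ecosystem, define

$$\psi_{lm}(\theta)=\log\frac{E\exp\{\theta(X_l-X_m)\}}{E\exp(\theta X_l)\,E\exp(-\theta X_m)}.$$

This vanishes near zero exactly when $X_l$ and $-X_m$ are subindependent [12]. Its expansion begins

$$-\theta^2E(X_lX_m)+\tfrac12\theta^3E(X_lX_m^2-X_l^2X_m),$$

so it detects linear relationships and symmetric parabolas.

Put $\hat L_{ab}=\log[n^{-1}\sum_i\exp\{\theta(o_{ia}-o_{ib})\}]$. Let $\hat\psi_{lm}(\theta)$ be the median of

$$\hat L_{lm}-\hat L_{la}-\hat L_{bm}+\hat L_{ba}\tag{4}$$

over ordered pairs of distinct taxa $a,b\in e(l)\setminus\{l,m\}$. Both $s$ and $c$ cancel in (4).

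**Proposition 1.** Let $r=2$, and let every ecosystem have at least $6k+2$ taxa. The covariance matrix, and each $\psi_{lm}$ near zero, are identified without knowledge of the marginals. If $e(l)$ has at least $12k+3$ taxa, each satisfying $E\exp(4|\theta X_j|)\le B$, then

$$\Pr\{|\hat\psi_{lm}(\theta)-\psi_{lm}(\theta)|>x\}\le\frac{1024B}{nx^2},\qquad0<x\le1.$$

## Supplementary Methods

All identities between generating functions are understood near the origin.

### Proof of Theorem 1: sufficiency

Take two indistinguishable $(k,r)$-sparse communities. Adjacency refers to the union of their graphs, which has degree at most $2k$ and has the independence property of Definition 1 for both. Let $\delta$ be the difference of their cumulant generating functions, and $\delta_I$ its restriction to the coordinates in $I$. Then $\delta=0$ on $V$.

First suppose that the marginals agree. In each ecosystem $e$ meeting $F$, choose a reference taxon $a_e\notin F$ adjacent neither to $F$ nor to any reference already chosen. This is possible because each choice excludes at most

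$$(q-M+1)+2k(q+M-1)\le(4q-2)k+1$$

taxa. For $z$ supported on $F$ and the references, put $D(z)=\delta(z)-\delta_F(z_F)$.

If $z$ has at most $r$ nonzero coordinates, sparsity lets us split off the references one at a time. Their marginals agree, so $D(z)=0$.

For $t\in\mathbb R^F$, let $\tilde t$ equal $t$ on $F$, $-\tau_e(t)$ at $a_e$, and zero elsewhere. This vector has exactly $w(t)$ nonzero coordinates. A partial derivative of $D$ at $\tilde t$ of order at most $r-w(t)$ is computed within a coordinate subspace of dimension at most $r$, and so vanishes. Also $\tilde t\in V$, so $D(\tilde t)=-\delta_F(t)$ identically in $t$. The chain rule now gives (3). Thus (i) implies (ii).

If $r\ge3$, the marginals agree automatically. Every ecosystem has at least $4k+3$ taxa, so each $j$ belongs to a pairwise nonadjacent triple $j,a,b$ in its ecosystem. Then

$$\delta_a(x)+\delta_b(y)+\delta_j(-x-y)=0.$$

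Differentiating in $x$ and $y$ gives $\delta_j''=0$. Centering gives $\delta_j(0)=\delta_j'(0)=0$, so $\delta_j=0$. Hence (ii) and (iii) are equivalent. ∎

### Two lemmas on Laplace transforms

Let $\mathcal A$ be the set of germs at $0\in\mathbb R^q$ of transforms $\hat\mu(t)=\int\exp(t\cdot x)\,\mu(dx)$, where $\mu$ is a finite signed measure and $|\mu|$ has an exponential moment. This is an algebra of analytic germs, closed under linear substitutions in $t$. The germ $\hat\mu$ determines $\mu$.

**Lemma 1.** Let $\lambda$ be a nonzero linear form and $u=\lambda/(1-\lambda)$. Then $u\in\mathcal A$, and every $f\in\mathcal A$ vanishing on $\ker\lambda$ belongs to $u\mathcal A$.

*Proof.* Write $\lambda(t)=a\cdot t$. The function $1+u=1/(1-\lambda)$ is the transform of $a$ times a standard exponential variable, so $u\in\mathcal A$.

Choose $b$ with $a\cdot b=1$, so that $t-\lambda(t)b\in\ker\lambda$. If $f=\hat\mu$, then

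$$f(t)=f(t)-f(t-\lambda(t)b)=\lambda(t)\int\!\!\int_0^1(b\cdot x)\exp\{t\cdot(x-\theta(b\cdot x)a)\}\,d\theta\,\mu(dx).$$

The double integral belongs to $\mathcal A$. Therefore so does $f/u=f/\lambda-f$. ∎

Let $\lambda_1,\dots,\lambda_{q+M}$ list the forms $t_j$ and $\tau_e$, with repetitions retained. Then $w(t)$ counts the forms that are nonzero at $t$. Put

$$u_i=\frac{\lambda_i}{1-\lambda_i},\qquad u_S=\prod_{i\in S}u_i,\qquad\lambda_S=\prod_{i\in S}\lambda_i.$$

Let $\mathcal I_p$ be the ideal of $\mathcal A$ generated by the $u_S$ with $|S|=p$. In particular, $\mathcal I_0=\mathcal A$, and $\mathcal I_p=0$ for $p>q+M$.

**Lemma 2.** If $f\in\mathcal A$ and $\partial^\alpha f(t)=0$ whenever $|\alpha|+w(t)\le r$, then $f\in\mathcal I_{r+1}$.

*Proof.* By induction, it suffices to show that $f\in\mathcal I_{p+1}$ whenever $f\in\mathcal I_p$ and

$$\partial^\alpha f(t)=0\qquad\text{for }|\alpha|+w(t)\le p.\tag{5}$$

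Every element of $\mathcal I_{p+1}$ satisfies (5), since at least $p+1-w(t)$ factors of each generator vanish at $t$. Write $f=\sum u_Sh_S$, with $h_S\in\mathcal A$, over a family of sets of size $p$. We find a nonempty subfamily whose sum lies in $\mathcal I_{p+1}$. Subtracting this sum preserves (5), so repeating the step finishes the proof.

Put $L_S=\bigcap_{i\notin S}\ker\lambda_i$. Choose $L$ maximal under inclusion among the subspaces $L_S$ of the family, and let $\mathcal S$ be the subfamily with $L_S=L$. Let $B$ index the forms that do not vanish identically on $L$. We have $B\subseteq S$ if and only if $L\subseteq L_S$. By maximality, the sets of the family containing $B$ are exactly those in $\mathcal S$.

Take $t\in L$ with $\lambda_i(t)\ne0$ for all $i\in B$, so that $w(t)=|B|$. At $t$, the function $u_S$ vanishes to order $|S\setminus B|$. This equals $p-|B|$ for $S\in\mathcal S$ and is larger for the other sets. The Taylor term of degree $p-|B|$ of $z\mapsto f(t+z)$ is therefore

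$$u_B(t)\sum_{S\in\mathcal S}h_S(t)\lambda_{S\setminus B}(z).$$

It vanishes by (5). Multiplying by $\lambda_B(z)/u_B(t)$ gives $\sum_{S\in\mathcal S}h_S(t)\lambda_S(z)=0$ for all $z$. The chosen points $t$ are dense in $L$, so this holds for all $t\in L$ near zero.

Let $\pi$ be the orthogonal projection onto $L$. Taking $t=\pi z$ yields $\sum_{S\in\mathcal S}(h_S\circ\pi)\lambda_S=0$. Multiply by $\prod_i(1+u_i)$ and use $\lambda_i(1+u_i)=u_i$ to obtain

$$\sum_{S\in\mathcal S}(h_S\circ\pi)\,u_S\prod_{i\notin S}(1+u_i)=0.$$

Expanding the products shows that $\sum_{S\in\mathcal S}u_S(h_S\circ\pi)\in\mathcal I_{p+1}$.

Finally, for $S\in\mathcal S$, the function $h_S-h_S\circ\pi$ vanishes on $L_S$. Extend a maximal linearly independent subfamily of $\{\lambda_i:i\notin S\}$ to a coordinate system, and set the forms of that subfamily to zero one at a time. Lemma 1, applied to the successive differences, gives $h_S-h_S\circ\pi\in\sum_{i\notin S}u_i\mathcal A$. Hence $u_S(h_S-h_S\circ\pi)\in\mathcal I_{p+1}$, and so $\sum_{S\in\mathcal S}u_Sh_S\in\mathcal I_{p+1}$. ∎

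### Proof of Theorem 1: necessity

Assume (ii), and let $P\sim_rP'$. These distributions have the same marginals, because $w\le2$ on the coordinate axes. We connect slight modifications of them by a chain of indistinguishable pairs of communities.

**Decomposing the difference.** The function

$$f=\hat P'-\hat P=\hat P\{\exp(K_{P'}-K_P)-1\}$$

vanishes at each point to the same order as $K_{P'}-K_P$. Lemma 2 gives $f=\sum_{|S|=r+1}u_Sh_S$.

Each $S$ consists of a set $I_S$ of focal taxa and a set $E_S$ of ecosystems. Define a signed measure $H_S$ by

$$\hat H_S=h_S\prod_{j\in I_S}u_j\prod_{e\in E_S}(1+u_e).$$

Then $\hat H_S(t)=0$ if $t_j=0$ for some $j\in I_S$, and

$$f=\sum_S\hat H_S\prod_{e\in E_S}\tau_e.\tag{6}$$

**Moving it into higher-order interactions.** Let $\Lambda$ be the distribution under which the nonfocal taxa are independent standard logistic variables. The logistic density has logarithmic derivative $-\tanh(x/2)$. By integration by parts, multiplying that density by $\tanh(x/2)$ multiplies its transform by the argument of the transform. Define

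$$\Gamma=\sum_SH_S\otimes\Big[\prod_{e\in E_S}\Big(-\sum_{a\in e\setminus F}\tanh(x_a/2)\Big)\Lambda\Big].$$

Different ecosystems involve disjoint coordinates, so

$$\hat\Gamma(z)=\hat\Lambda(z_{F^c})\sum_S\hat H_S(z_F)\prod_{e\in E_S}\Big(-\sum_{a\in e\setminus F}z_a\Big).$$

This signed measure has three properties.

1. On $V$, we have $\hat\Gamma=f\hat\Lambda$, by (6).
2. Every margin of $\Gamma$ of dimension at most $r$ is zero. Indeed, the term indexed by $S$ can be nonzero only if $z$ has at least $|I_S|+|E_S|=r+1$ nonzero coordinates.
3. We have $|\Gamma|\le C\,W\otimes\Lambda$ for some $0<C<\infty$ and $W\in\mathcal P_q$. Since $\tanh$ is bounded, we may take $W$ proportional to the sum of the $|H_S|$, their reflections through the origin, and a standard normal distribution.

**Forming the chain.** Fix $0<\eta<1$ and an integer $N\ge C/\eta$. For $0\le i\le N$, put

$$P_i=(1-\eta)\{P+\tfrac iN(P'-P)\}+\eta W.$$

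For $i<N$, put

$$Q_i=P_i\otimes\Lambda,\qquad Q_i'=P_{i+1}\otimes\Lambda-\tfrac{1-\eta}{N}\Gamma.$$

By property 3, $Q_i'$ is nonnegative. By property 2, it has total mass one and shares all margins of dimension at most $r$ with $P_{i+1}\otimes\Lambda$. Since $q\le r$, its focal distribution is $P_{i+1}$.

Both $Q_i$ and $Q_i'$ are therefore $(k,r)$-sparse communities, with the clique on $F$ as their graph, and they have the same marginals. By property 1, they are indistinguishable. Thus (ii) gives $T(P_i)=T(P_{i+1})$ for every $i$, whence

$$T((1-\eta)P+\eta W)=T((1-\eta)P'+\eta W).$$

The distribution $W$ does not depend on $\eta$. Letting $\eta\downarrow0$ proves (i). ∎

### Proof of Corollary 1

Within one ecosystem, $w(t_1,t_2)$ is 0 at the origin, 2 elsewhere on the axes and on the line $t_1+t_2=0$, and 3 otherwise. For $r=2$, condition (3) says that the marginals and the distribution of the difference agree. Agreement of second derivatives at the origin follows from this. For $r\ge3$, it says that $K_P=K_{P'}$.

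Between ecosystems, $w$ is 0 at the origin, 2 elsewhere on the axes, and 4 otherwise. For $r=2$, condition (3) says that the marginals and the covariance agree. For $r=3$, it adds agreement of

$$\partial_2K(t_1,0)=\frac{E\{X_m\exp(t_1X_l)\}}{E\exp(t_1X_l)}$$

and of its mirror image. Together with the marginals, these also determine the third derivatives at the origin. The numerator is the transform of the measure with density $E(X_m\mid X_l=x)$ relative to the distribution of $X_l$. The added conditions are thus equivalent to equality of the regression curves. For $r\ge4$, condition (3) says that $K_P=K_{P'}$. ∎

### Proof of Corollary 2

If $r\ge q+M$, then $r\ge3$ and $w\le r$ everywhere. Hence $\sim_r$ is equality and every parameter is identified.

Suppose that $r<q+M$. Let $P$ be standard normal on $\mathbb R^q$, and let $\beta$ be a smooth probability density with compact support in the open positive orthant. Obtain $P'$ by adding $c\prod_i\lambda_i(-\partial)\beta$ to the density of $P$, with $c>0$ small enough to keep it positive. Then

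$$\hat P'-\hat P=c\,\hat\beta\prod_i\lambda_i$$

vanishes at $t$ to order $q+M-w(t)\ge r+1-w(t)$. Hence $P'\sim_rP$ and $P'\ne P$. The probability of a set on which they differ is continuous under mixing and violates (i).

For $q=2$, the distance correlation is zero under $P$ and positive under $P'$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Spearman correlation of $P'$ is

$$12c\iint\beta(x,y)\prod_i\lambda_i(\partial)\{\Phi(x)\Phi(y)\}\,dx\,dy.$$

The derivative equals $-(x+y)\phi(x)\phi(y)$ when $M=1$ and $xy\,\phi(x)\phi(y)$ when $M=2$. In both cases the integral is nonzero. So both correlations violate (i), and Theorem 1 applies. ∎

### Proof of Theorem 2

**Upper bound.** We use the Hilbert space form of distance covariance [14]. Define $J(x)=1\{x\le\cdot\}-1\{0\le\cdot\}\in L^2(\mathbb R)$, so that $\|J(x)-J(x')\|^2=|x-x'|$. By (2),

$$\mathrm{dCov}(Y,Z)=2\|\mathrm{Cov}(J(Y),J(Z))\|_{L^2(\mathbb R^2)}.$$

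For random elements $A,A'$ of $L^2(\mathbb R)$, we have $\|\mathrm{Cov}(A,A')\|^2\le E\|A\|^2E\|A'\|^2$. Bilinearity then gives, for any joint distribution with finite means,

$$|\mathrm{dCov}(Y-R,Z-R')-\mathrm{dCov}(Y,Z)|\le2\sqrt{E|R|\,E|Z|}+2\sqrt{E|Y-R|\,E|R'|}.\tag{7}$$

Up to additive constants, the corrected observations are copies of $(X_l-R,X_m-R')$, where $R$ and $R'$ are the ecosystem means of $X$. By sparsity, their second moments are at most $\sigma^2\min\{1,2k/d_0\}$.

Apply (7) to the empirical distribution, take expectations, and use the Cauchy–Schwarz inequality. The empirical distance covariances of the corrected and true abundances then differ by $O((k/d_0)^{1/4})$ in expectation.

Since $E\|J(X_j)\|^4\le\sigma^2$, the variance formula for averages in a Hilbert space shows that the empirical covariance of $J(X_l)$ and $J(X_m)$ has expected error $O(n^{-1/2})$. Both bounds also apply to the two distance variances.

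If both estimated distance variances are at least $v/2$, the error in the distance correlation is at most a constant times the sum of these three errors. Otherwise it is at most 1, and Markov's inequality bounds the probability of that event by the same rate.

**The sampling term.** Let $X_l,X_m$ be fair signs with correlation $\theta$, and let all other taxa be independent standard normal variables. By (2), both distance variances equal 1 and the distance correlation is $|\theta|$.

For $n$ subjects, the chi-square divergence of $\theta=1/(2\sqrt n)$ from $\theta=0$ is $(1+\theta^2)^n-1\le\exp(1/4)-1$. Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$, even if $X$ is observed.

**The identification term.** Assume that $e(l)$ has size $d_0$. Split its nonfocal taxa into $b$ blocks of at most $k+1$ taxa, with $1\le b\le2d_0/k$. Give all taxa in a block the same value, and let the $b$ values be independent standard normal variables. Let any remaining nonfocal taxa be independent standard normal variables.

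The mean $R$ of the block values is $N(0,4\varepsilon^2)$, where

$$\varepsilon=\frac1{2\sqrt b},\qquad\Big(\frac{k}{8d_0}\Big)^{1/2}\le\varepsilon\le\frac12.$$

Let $Z$ collect the deviations of the block values from $R$, together with the remaining nonfocal taxa. Then $Z$ is independent of $R$. We keep $Z$ independent of $(X_l,X_m,R)$ and vary only the distribution of this triple.

Put $\kappa=1$ if $e(l)=e(m)$, and $\kappa=0$ otherwise. The composition is a function of $Z$ and $(X_l-R,X_m-\kappa R)$. Let $\gamma$ be the density of $R$, and compare the densities

$$p(x,y,\rho)=g(x)g(y)\gamma(\rho),\qquad p'=p+c(\partial_x+\kappa\partial_y+\partial_\rho)A.\tag{8}$$

Here $A$ will be smooth and compactly supported, with $\int A\,dx=\int A\,dy=0$.

The added term is a derivative in the direction $(1,\kappa,1)$, so it leaves the distribution of $(X_l-R,X_m-\kappa R)$ unchanged. It also leaves the margins of $(X_l,R)$ and $(X_m,R)$ unchanged. Provided $p'\ge0$, the two communities are thus indistinguishable and $(k,2)$-sparse, with the same marginals. Under $p$, the focal taxa are independent.

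Fix a smooth probability density $\beta$ with compact support in $(0,1)$. For part (a), let $g$ be uniform on $[-1-\varepsilon,-1+\varepsilon]\cup[1-\varepsilon,1+\varepsilon]$, and put

$$A=\varepsilon^{-2}\,\beta'\Big(\frac{x-1}{\varepsilon}\Big)\Big\{\beta\Big(\frac{y+1}{\varepsilon}\Big)-\beta\Big(\frac{y-1}{\varepsilon}\Big)\Big\}\beta\Big(\frac\rho\varepsilon\Big).$$

The first derivatives of $A$ are $O(\varepsilon^{-3})$, and $p\ge\phi(1/2)\varepsilon^{-3}/32$ on its support. So $p'\ge0$ for a universal $c>0$.

The focal variances are at most 2. The focal distance variances are at most $2E|X_l|=2$, and restricting (2) to $(-1/2,1/2)^2$ shows that they are at least $1/2$. Both communities therefore lie in $\mathcal C$.

Under $p'$, for $|y|<1/2$,

$$\Pr(X_l\le x,X_m\le y)-\Pr(X_l\le x)\Pr(X_m\le y)=c\,\beta'((x-1)/\varepsilon).$$

By (2), $\mathrm{dCor}(X_l,X_m)\ge c\|\beta'\|_2\sqrt\varepsilon$. Choose the sampling fractions so that the data have the same distribution in both communities. Any estimator then has expected error at least half this value in one of them. This proves (a).

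For part (b), take $g=\phi$ and $A=\beta'(x)\beta'(y)\beta(\rho/\varepsilon)$ in (8). The first derivatives of $A$ are $O(\varepsilon^{-1})$, and $p$ is at least a constant times $\varepsilon^{-1}$ on its support. A universal $c>0$ again suffices.

The joint distribution function of the focal pair now differs from the product of its marginals by

$$c\varepsilon\{\beta'(x)\beta(y)+\kappa\beta(x)\beta'(y)\}.$$

The two summands are orthogonal in $L^2(\mathbb R^2)$, so the distance correlation is a positive constant times $\varepsilon$. Integration by parts gives the Spearman correlation as

$$12c\varepsilon(1+\kappa)\int x\phi(x)\beta(x)\,dx\int\phi(y)\beta(y)\,dy,$$

which is also a positive constant times $\varepsilon$. ∎

### Proof of Proposition 1

Given two indistinguishable communities, use the union of their graphs as before.

For any $l,m$, possibly equal, choose $a\in e(l)$ distinct from and nonadjacent to $m$. Then choose $b\in e(m)$ distinct from and nonadjacent to both $l$ and $a$. Each choice excludes at most $4k+2$ taxa. In both communities,

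$$\mathrm{Cov}(X_l,X_m)=\mathrm{Cov}(X_l-X_a,X_m-X_b),$$

and the right side is determined by the composition.

For $\psi_{lm}$, call $(a,b)$ *valid* if none of $\{l,a\}$, $\{b,m\}$ and $\{a,b\}$ is an edge. For a valid pair, pairwise independence makes the population version of (4) equal to $\psi_{lm}(\theta)$. Choosing $a$ and then $b$ excludes at most $4k+3\le6k+1$ taxa each time. A pair valid for both communities therefore exists, which proves identification.

For the error bound, use the graph of the true community. If $e(l)$ has $d'$ taxa, the fraction of invalid pairs is at most $3k/(d'-3)\le1/4$.

Each variable $\exp\{\theta(X_a-X_b)\}$ has mean at least 1 and second moment at most $B$. By Chebyshev's inequality, its sample mean has relative error above $x/8$ with probability at most $64B/(nx^2)$. Outside that event, its logarithm has error at most $x/4$. So for each valid pair, (4) has error above $x$ with probability at most $256B/(nx^2)$.

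If the median has error above $x$, at least a quarter of all pairs are valid and have error above $x$. Markov's inequality completes the proof. ∎
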